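# An Optimal Markov Chain Approximation to Mixed Logit Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assortment planning requires a choice model that is both accurate and tractable. Blanchet, Gallego and Goyal (2016) showed that a Markov chain computed from $n+1$ assortments approximates any mixture of multinomial logit models. The ratio of predicted to true choice probability lies between $1-\alpha^2$ and $1+\tau\alpha/(1-\alpha)$. Here $\alpha$ is the largest share of the missing products in any customer segment, and $\tau\ge1$ is an eigenvector parameter that can be arbitrarily large. In this paper, we compute a different chain from the same data, for which the ratio lies between $1-\alpha^2$ and $1+\alpha^2/(1-\alpha)$. The parameter $\tau$ disappears, and the error is of second order on both sides. Both factors are optimal for every $\alpha$: no rule that computes a Markov chain from choice probabilities can improve one and keep the other, even if it observes all assortments. We also determine the exact worst case of the original chain. Its ratio is bounded independently of the number of products if and only if $\alpha<1/2$. For $\alpha>1/2$, the assortment it recommends can earn an exponentially small fraction of the optimal revenue.

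*Key words:* choice modeling; Markov chain choice model; mixed logit; assortment optimization

## 1. Introduction

A retailer who removes products from an assortment needs to know where their demand will go. The mixture of multinomial logit (MMNL) model describes such substitution very generally (McFadden and Train 2000), but its segments are unobserved and its assortment problem is NP-hard (Rusmevichientong et al. 2014). Blanchet, Gallego and Goyal (2016), henceforth BGG, proposed replacing it by a Markov chain. A customer starts at her first choice and moves between products until she finds one that is offered or leaves. The chain is computed from the full assortment and the $n$ assortments that omit one product. Its assortment problem is solvable in polynomial time.

The justification for this replacement is their main approximation theorem (Theorem 4.2; we use the numbering of their manuscript). Let $\pi(j,S)$ and $\hat\pi(j,S)$ be the true and predicted probabilities of choosing $j$ from the offer set $S$. Let $\alpha$ be the maximum, over segments, of the probability that the first choice is not offered. The theorem states that

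$$1-\alpha^2\le\frac{\hat\pi(j,S)}{\pi(j,S)}\le1+\frac{\tau\alpha}{1-\alpha},\tag{1.1}$$

where $\tau\ge1$ compares the arrival probabilities with a Perron eigenvector of a transition sub-matrix. The upper bound is only of first order in $\alpha$, and $\tau$ admits no bound in terms of $\alpha$. This leaves open how accurate their chain really is, and whether another chain is more accurate.

### 1.1. Our Contributions

We answer both questions with exact worst-case constants.

**Approximation Bounds.** We replace the two substitution flows between each pair of products by the smaller of the two. We call the result the *Metropolis chain*. It uses the same data as the BGG chain and satisfies

$$1-\alpha^2\le\frac{\text{predicted probability}}{\text{true probability}}\le1+\frac{\alpha^2}{1-\alpha}$$

for any number of products and segments (Theorem 3.1). For products, as opposed to the no-purchase alternative, the upper bound improves further when $\alpha>1/2$. We also prove a version with averages in place of the maximum $\alpha$. It covers continuous mixtures with $\alpha=1$, for which (1.1) is vacuous (Theorem 3.2).

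**Exact Bounds for the Original Chain.** When $m$ products are missing, the smallest and largest possible ratios for the BGG chain are, as an infimum and a supremum,

$$1-\frac{(m-1)\alpha^2}{m-\alpha}\qquad\text{and}\qquad1+\alpha\sum_{q=1}^{m-1}\Big(\frac{\alpha}{1-\alpha}\Big)^q$$

(Theorems 4.1 and 4.2). For $\alpha\ge1/2$, therefore, no analysis of that chain can give an upper bound in terms of $\alpha$ alone.

**Optimality.** Consider any rule for constructing a Markov chain whose error is $o(\alpha)$ as $\alpha\to0$. This includes every rule that satisfies the lower bound in (1.1). If the rule depends only on choice probabilities, it cannot improve on the factors of the Metropolis chain for any $\alpha$. If it also knows the segments, it can do better, and a *moment chain* is optimal (Theorems 3.3 and 5.1). Table 1 collects the constants.

| Chain | Input | Lower factor | Upper factor for products |
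|---|---|---|---|
| BGG, bound (1.1) | $n+1$ assortments | $1-\alpha^2$ | $1+\frac{\tau\alpha}{1-\alpha}$ |
| BGG, exact | $n+1$ assortments | $1-\alpha^2$ | $1+\frac{\alpha^2}{1-2\alpha}$ if $\alpha<\frac12$, else $\infty$ |
| Metropolis | $n+1$ assortments | $1-\alpha^2$ | $1+\frac{\alpha\min\{\alpha,1/2\}}{1-\alpha}$ |
| Moment | segment parameters | $1-\alpha^2$ | $1+\frac{\alpha^2}{4(1-\alpha)}$ |

*Table 1. Bounds on the ratio of predicted to true probability. The last three rows are tight.*

**Assortment Optimization.** The revenue lost by optimizing over the Metropolis chain is of second order in the missing share (Theorem 6.1). The optimal assortment for the BGG chain can instead lose a factor exponential in $n$, even when every segment has no-purchase probability $0.49$ under the full assortment (Theorem 6.2).

### 1.2. Related Work

The closest work is BGG. Our lower bounds on predicted probabilities use their idea of counting only the first transition. Their Theorem 4.3 shows that the lower bound in (1.1) is tight up to a factor $O(n^\epsilon)$, on instances with $\alpha$ close to one. We know of no later improvement of (1.1).

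Subsequent work on the model has mainly concerned optimization and estimation. Feldman and Topaloglu (2017) study revenue management through the balance equations that we use in Section 2.2. Désir et al. (2020) give approximation algorithms for constrained assortment problems. Şimşek and Topaloglu (2018) and Gupta and Hsu (2017) study estimation and identification. Yu et al. (2026) find that the design with $n+1$ assortments can perform poorly in finite samples, whereas the errors studied here persist with unlimited data. Akchen et al. (2026) exhibit a two-segment mixture that no Markov chain represents exactly.

Our correction is the rule of Metropolis et al. (1953) and Hastings (1970), in the form of a minimum of two flows studied by Billera and Diaconis (2001). In industrial organization, the BGG transition probabilities are known as second-choice diversion ratios. The transitions of the moment chain correspond to diversion after a small change in quality. Conlon and Mortimer (2021) compare these two notions. Our contribution lies in the approximation guarantees for the resulting chains and in the proof that they are optimal.

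**Outline.** Section 2 defines the chains. Section 3 proves the new approximation bounds, and Section 4 gives the exact bounds for the original chain. Section 5 proves optimality, and Section 6 treats assortment optimization. The lemmas are proved in the appendices.

## 2. Markov Chain Based Choice Models

Let $\mathcal N=\{1,\dots,n\}$ be the set of products and let $0$ be the no-purchase alternative. For $S\subseteq\mathcal N$, write $S_+=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. For a vector $x$ and a matrix $G$, set arguments denote sums. Thus $x(A)=\sum_{i\in A}x_i$ and $G(A,j)=\sum_{i\in A}G_{ij}$.

An MMNL model is a random vector $u=(u_0,\dots,u_n)\ge0$ with $u(\mathcal N_+)=1$ and $u_0>0$. Its values are the *segments*, and the model is *finite* if there are finitely many. The choice probabilities are

$$\pi(j,S)=\mathbb E\Big[\frac{u_j}{1-u(\bar S)}\Big],\qquad j\in S_+.$$

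Let $\lambda_j=\pi(j,\mathcal N)=\mathbb E[u_j]$. We discard products that are never chosen, so that $\lambda_j>0$. For $A\subseteq\mathcal N$, let $\alpha(A)$ be the essential supremum of $u(A)$. For a finite model, this is the parameter of BGG and is less than one.

When the offer set $S$ is fixed, we write

$$T=\bar S,\qquad m=|T|,\qquad a=u(T),\qquad\alpha=\alpha(T),\qquad\beta=\frac{\alpha}{1-\alpha}.$$

Statements involving $\alpha$ assume $\alpha<1$. All three chains below are exact for $S=\mathcal N$, so in bounding their errors we assume $m\ge1$.

A Markov chain choice model consists of an arrival distribution on $\mathcal N_+$ and a transition matrix under which $0$ is reachable from every state. The customer selects the first state of $S_+$ that she visits. Deleting self-loops and renormalizing the rows does not change any choice probability.

### 2.1. Computing Choice Model Parameters

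A *flow matrix* is a nonnegative matrix $G=(G_{ij})_{i\in\mathcal N,j\in\mathcal N_+}$ with $G(i,\mathcal N_+)=\lambda_i$ and $G_{i0}>0$. It defines a chain with arrival probabilities $\lambda_i$ and transition probabilities $G_{ij}/\lambda_i$. We denote the choice probabilities of this chain by $\pi_G$.

**The BGG chain.** Let $F_{ii}=0$ and, for $j\ne i$,

$$F_{ij}=\pi(j,\mathcal N\setminus\{i\})-\pi(j,\mathcal N)=\mathbb E\Big[\frac{u_iu_j}{1-u_i}\Big].\tag{2.1}$$

Then $\pi_F$ is the prediction $\hat\pi$ in (1.1). Up to self-loops, this is the only chain that reproduces the $n+1$ observed assortments exactly.

**The Metropolis chain.** For distinct $i,j\in\mathcal N$, let

$$H_{ij}=\min\{F_{ij},F_{ji}\},\qquad H_{i0}=F_{i0},\qquad H_{ii}=\lambda_i-\sum_{l\in\mathcal N_+\setminus\{i\}}H_{il}.\tag{2.2}$$

The diagonal is nonnegative because the off-diagonal entries of $H$ are at most those of $F$. The matrix is computed from the same data in $O(n^2)$ operations.

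**The moment chain.** Let $M_{ij}=\mathbb E[u_iu_j]$ for all $i\in\mathcal N$ and $j\in\mathcal N_+$. This chain requires knowledge of the segments.

Both $H$ and $M$ are symmetric on $\mathcal N\times\mathcal N$. Since $F_{ij}\ge M_{ij}$ off the diagonal, the symmetry of $M$ gives

$$M_{ij}\le H_{ij}\le F_{ij}\qquad\text{for all }j\ne i.\tag{2.3}$$

### 2.2. Computation of Choice Probabilities

Fix $G$ and $S$. For $i\in T$, let $\lambda_ih_i$ be the expected number of visits to $i$ before absorption in $S_+$. This number is finite because $G_{l0}>0$ for every $l$. Each visit is either an arrival or a transition from a state of $T$. Therefore,

$$\lambda_ih_i=\lambda_i+\sum_{l\in T}h_lG_{li},\qquad i\in T,\tag{2.4}$$

$$\pi_G(j,S)=\lambda_j+\sum_{i\in T}h_iG_{ij},\qquad j\in S_+.\tag{2.5}$$

In particular, $h_i\ge1$. With $h_{\max}=\max_{i\in T}h_i$, we obtain

$$\lambda_j+G(T,j)\le\pi_G(j,S)\le\lambda_j+G(T,j)+(h_{\max}-1)\,G(T,j).\tag{2.6}$$

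## 3. Approximation Bounds for the Metropolis Chain

Define

$$U(\alpha)=1+\frac{\alpha\min\{\alpha,1/2\}}{1-\alpha}.$$

The following is our main theorem.

**THEOREM 3.1.** *For any MMNL model, any $S\subseteq\mathcal N$ and any $j\in S_+$,*

$$(1-\alpha^2)\,\pi(j,S)\le\pi_H(j,S)\le\Big(1+\frac{\alpha^2}{1-\alpha}\Big)\pi(j,S).$$

*If $j\ne0$, the upper factor can be replaced by $U(\alpha)$.*

The upper error is smaller than that of (1.1) by a factor $\alpha/\tau$. For $\alpha=0.1$, the bound (1.1) allows an overestimate of about $11\tau$ percent, whereas Theorem 3.1 allows about $1.1$ percent.

We prove a stronger statement in which averages replace the maximum over segments. Let

$$\kappa=\max_{i\in T}\frac{\mathbb E[u_ia]}{\lambda_i},\qquad\mu_q=\frac1{\pi(j,S)}\,\mathbb E\Big[\frac{u_j}{1-a}\,a^q\Big],\quad q=1,2.$$

The quotient in $\kappa$ is the mean of $a$ among customers whose first choice is $i$. Similarly, $\mu_q$ is the mean of $a^q$ among customers who choose $j$ from $S$. Since $a<1$ almost surely, these quantities are less than one for every mixing distribution.

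**THEOREM 3.2.** *For any MMNL model, including one with $\alpha(\bar S)=1$, and any $j\in S_+$,*

$$(1-\mu_2)\,\pi(j,S)\le\pi_H(j,S)\le\Big(1+\frac{\kappa\mu_1}{1-\kappa}\Big)\pi(j,S).$$

*If $j\ne0$, then $\mu_1$ can be replaced by $\min\{\mu_1,1/2\}$.*

The proof uses two lemmas. The first compares a single transition with the true model.

**LEMMA 3.1.** *For any $j\in S_+$,*

$$(1-\mu_2)\,\pi(j,S)=\lambda_j+M(T,j)\le\lambda_j+H(T,j)\le\lambda_j+F(T,j)\le\pi(j,S).$$

*Moreover, $F(T,j)\le\mu_1\pi(j,S)$.*

The second shows that symmetric flows cannot accumulate at a product with a small arrival probability. It replaces the eigenvector argument of BGG.

**LEMMA 3.2.** *For $G=H$ and for $G=M$, we have $h_{\max}\le1/(1-\kappa)$.*

Both lemmas are proved in Appendix A.

*Proof of Theorems 3.1 and 3.2.* Let $D=H(T,j)$. The lower bound of Theorem 3.2 follows from (2.6) and Lemma 3.1. By (2.6) and both lemmas,

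$$\pi_H(j,S)\le\pi(j,S)+\frac{\kappa}{1-\kappa}\,D,\qquad D\le\mu_1\pi(j,S).$$

This is the upper bound. If $j\ne0$, symmetry gives $D=H(j,T)\le\lambda_j$. Hence $2D\le\lambda_j+D\le\pi(j,S)$, which proves the refinement. Theorem 3.1 follows because $\kappa\le\alpha$ and $\mu_q\le\alpha^q$. ∎

When the segments are known, the upper error can be reduced further.

**THEOREM 3.3.** *For any MMNL model, any $S\subseteq\mathcal N$ and any $j\in S_+$,*

$$(1-\alpha^2)\,\pi(j,S)\le\pi_M(j,S)\le\Big(1+\frac{\alpha^2}{4(1-\alpha)}\Big)\pi(j,S).$$

*Proof.* The lower bound follows from (2.6) and Lemma 3.1. By (2.5) and Lemma 3.2,

$$\pi_M(j,S)\le\mathbb E\Big[u_j\Big(1+\frac a{1-\alpha}\Big)\Big]=\mathbb E\Big[\frac{u_j}{1-a}\Big(1+\frac{a(\alpha-a)}{1-\alpha}\Big)\Big].$$

Finally, $a(\alpha-a)\le\alpha^2/4$. ∎

**Exactness for the MNL model.** Unlike the BGG chain, the Metropolis chain need not be exact for a single multinomial logit (MNL) model. Exactness can be restored without affecting Theorem 3.1: use $F$ instead of $H$ whenever the data satisfy $F_{ij}=\lambda_i\lambda_j/(1-\lambda_i)$ for all $j\ne i$. In that case $\pi_F(j,S)=\lambda_j/(1-\lambda(T))$ by Corollary 3.1 of BGG. For any mixture with these data, the lower bound holds by (2.6) and Lemma 3.1. The same lemma gives $\pi(j,S)\ge\lambda_j(1+\lambda(T))$. Since $\lambda(T)\le\alpha$, the ratio is at most $1/(1-\alpha^2)\le U(\alpha)$.

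## 4. Exact Bounds for the Original Chain

In this section, we determine the worst case of the BGG chain for every $\alpha$ and $m$.

### 4.1. Bounds on the Choice Probabilities

Let $C=(F_{il}/\lambda_i)_{i,l\in T}$. The parameter $\tau$ of BGG is the least number for which some left Perron eigenvector $v$ of $C$ satisfies $v_i\le\lambda_i\le\tau v_i$ for all $i\in T$.

**THEOREM 4.1.** *For any MMNL model, any $S$ with $|\bar S|=m\ge1$ and any $j\in S_+$,*

$$1-\frac{(m-1)\alpha^2}{m-\alpha}\le\frac{\pi_F(j,S)}{\pi(j,S)}\le1+\alpha\sum_{q=1}^{m-1}\beta^q.\tag{4.1}$$

*The ratio is also at most $1+\tau\alpha^2/(1-\alpha)$ whenever $\tau$ is finite.*

The upper bound in (4.1) is less than $1+\alpha^2/(1-2\alpha)$ for $\alpha<1/2$. It equals $(m+1)/2$ for $\alpha=1/2$, and it grows exponentially in $m$ for $\alpha>1/2$. The main step is the following lemma, proved in Appendix A.

**LEMMA 4.1.** *Let $G=F$ and $m\ge2$, and label $T$ so that $h_1\ge\dots\ge h_m$. Then*

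*(i) $h_k\le1+\beta h_{k+1}$ for $1\le k<m$;*

*(ii) $h_{m-1}\le1+\beta$.*

We also use a row-sum bound that appears in the proof of Lemma 4.3 of BGG:

$$F(i,T)=\mathbb E\Big[u_i\,\frac{a-u_i}{1-u_i}\Big]\le\alpha\lambda_i,\qquad i\in T.\tag{4.2}$$

*Proof of Theorem 4.1.* By convexity, $\sum_{i\in T}u_i/(1-u_i)\ge ma/(m-a)$. Hence (2.6) gives

$$\pi_F(j,S)\ge\mathbb E\Big[u_j\Big(1+\frac{ma}{m-a}\Big)\Big]=\mathbb E\Big[\frac{u_j}{1-a}\Big(1-\frac{(m-1)a^2}{m-a}\Big)\Big].$$

The lower bound follows because $a^2/(m-a)$ increases with $a$.

For the upper bounds, (2.6) and Lemma 3.1 give

$$\pi_F(j,S)\le\big(1+\alpha(h_{\max}-1)\big)\pi(j,S).\tag{4.3}$$

If $m=1$, then $h_{\max}=1$. Otherwise, Lemma 4.1(ii) and $m-2$ applications of part (i) give $h_{\max}\le\sum_{q=0}^{m-1}\beta^q$. This proves (4.1).

Finally, the spectral radius of $C$ is at most $\alpha$ by (4.2). Treat $v$ and $\lambda_T=(\lambda_i)_{i\in T}$ as row vectors. Then $\lambda_TC^q\le\tau vC^q\le\tau\alpha^q\lambda_T$. The vector of expected visits is $\sum_{q\ge0}\lambda_TC^q$, so $h_{\max}\le1+\tau\beta$. Substituting in (4.3) proves the last claim. ∎

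### 4.2. Tight Examples

We specify finite models by giving each segment a positive weight, and we compute $\lambda$, $F$ and $\pi$ as weighted sums. Normalizing the weights rescales these quantities by a common factor. It changes neither $h$ nor any ratio of choice probabilities.

**THEOREM 4.2.** *For every $\alpha\in(0,1)$ and $m\ge1$, each bound in (4.1) is approached by finite models with $n=m+1$, $S=\{n\}$, $j=n$ and $\alpha(\bar S)=\alpha$.*

*Proof.* For $m=1$ both bounds equal one, so let $m\ge2$.

*Upper bound.* For small $\delta>0$, consider the following *ladder model*. For $k=1,\dots,m$, segment $k$ has weight $\delta^{2k-2}$ and

$$u_k=\alpha-\delta,\qquad u_{k+1}=\delta,\qquad u_0=1-\alpha.\tag{4.4}$$

Its other coordinates are zero. Then $\alpha(T)=\alpha$. As $\delta\to0$, for $k=1,\dots,m$,

$$\lambda_{k+1}=\delta^{2k-1}(1+O(\delta)),\qquad F_{k,k+1}=\delta^{2k-1}\frac{\alpha-\delta}{1-\alpha+\delta},\qquad\frac{F_{k,k+1}}{\lambda_{k+1}}\to\beta.\tag{4.5}$$

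By (2.4), $h_{k+1}\ge1+h_kF_{k,k+1}/\lambda_{k+1}$ for $k<m$. Thus $\liminf h_m\ge\sum_{q=0}^{m-1}\beta^q$. Product $n$ appears only in segment $m$, so $\pi(n,S)=\lambda_n/(1-\alpha+\delta)$. By (2.5),

$$\liminf_{\delta\to0}\frac{\pi_F(n,S)}{\pi(n,S)}\ge(1-\alpha)\Big(1+\beta\sum_{q=0}^{m-1}\beta^q\Big)=1+\alpha\sum_{q=1}^{m-1}\beta^q.$$

*Lower bound.* For small $\epsilon>0$, take two segments. The first has weight $1$, with $u_i=\epsilon/m$ on $T$ and $u_n=0$. The second has weight $\epsilon^2$, with $u_i=\alpha/m$ on $T$ and $u_n=(1-\alpha)/2$. In both, the remaining mass is on $0$.

Whenever a model is invariant under permutations of $T$, all $h_i$ have a common value $h$. Summing (2.4) then gives

$$h=\Big(1-\frac{F(T,T)}{\lambda(T)}\Big)^{-1}.\tag{4.6}$$

Here $\lambda(T)\ge\epsilon$ and $F(T,T)\le2\epsilon^2$, so $h\to1$ as $\epsilon\to0$. Therefore,

$$\frac{\pi_F(n,S)}{\pi(n,S)}=(1-\alpha)\Big(1+h\,\frac{m\alpha}{m-\alpha}\Big)\longrightarrow1-\frac{(m-1)\alpha^2}{m-\alpha}.\qquad∎$$

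By continuity, the same ratios are approached by models with strictly positive parameters. The ladder also shows that $\tau$ is unbounded for each fixed $\alpha$. For $m=2$, the Perron vector has $v_2/v_1=\sqrt{C_{12}/C_{21}}=\Theta(\sqrt\delta)$, whereas $\lambda_2/\lambda_1=\Theta(\delta)$.

## 5. Optimality of the Bounds

We now show that the constants of Section 3 cannot be improved by choosing another chain. A *rule* assigns a Markov chain choice model on $\mathcal N_+$ to every finite MMNL model. We write $\pi'$ for the choice probabilities of the assigned chain. The rule is *data-driven* if its output depends only on the function $\pi(\cdot,\cdot)$. Such a rule may use all $2^n$ assortments and unlimited computation.

A rule is *first-order accurate* if there is a function $\omega\ge0$, independent of the model and of $n$, with $\omega(0)=0$ and $\omega(t)=o(t)$ as $t\downarrow0$, such that

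$$\sum_{j\in S_+}|\pi'(j,S)-\pi(j,S)|\le\omega(\alpha(\bar S))\qquad\text{whenever }|\bar S|\le1.\tag{5.1}$$

Choice probabilities sum to one, so a one-sided bound for all $j\in S_+$ suffices for (5.1). The lower bound in (1.1) gives $\omega(t)=2t^2$. The upper bound in Theorem 3.1 gives $\omega(t)=2t^2/(1-t)$.

**THEOREM 5.1.** *Fix $\alpha\in(0,1)$ and a first-order accurate rule. Take infima and suprema over all finite MMNL models and all offer sets with $\alpha(\bar S)=\alpha$, and over $j\in S$ where $j$ appears.*

*(i) We have*

$$\inf\frac{\pi'(j,S)}{\pi(j,S)}\le1-\alpha^2,\qquad\sup\frac{\pi'(j,S)}{\pi(j,S)}\ge1+\frac{\alpha^2}{4(1-\alpha)}.$$

*(ii) If the rule is data-driven, then*

$$\sup\frac{\pi'(0,S)}{\pi(0,S)}\ge1+\frac{\alpha^2}{1-\alpha},\qquad\sup\frac{\pi'(j,S)}{\pi(j,S)}\ge U(\alpha).$$

Thus the moment chain is optimal among all first-order accurate rules, and the Metropolis chain is optimal among the data-driven ones.

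The idea is that (5.1) nearly determines the transitions out of a product whose share is small in every segment. For a data-driven rule, it is enough that this holds in *some* mixture with the same choice probabilities. A different mixture may be used for each product.

In the rest of this section, $T=\{1,\dots,m\}$, $p=m+1$, $\mathcal N=T\cup\{p\}$ and $S=\{p\}$. The following lemma is proved in Appendix B.

**LEMMA 5.1.** *Fix a first-order accurate rule and constants $\alpha<1$ and $B\ge1$. For each large $m$, take a finite model with $\alpha(T)\le\alpha$ and $\lambda_i\ge1/(Bm)$ for all $i\in T$. Suppose that one of the following holds.*

*(a) $\alpha(\{i\})\le B/m$ for every $i\in T$.*

*(b) The rule is data-driven, and for every $i\in T$ some finite model with the same choice probabilities has $\alpha(\{i\})\le B/m$.*

*Then $\pi'(j,S)-\pi_F(j,S)\to0$ as $m\to\infty$, for $j\in\{0,p\}$.*

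*Proof of Theorem 5.1.* We build models from two kinds of blocks. In both, every segment has $u(T)=c$, $u_p=b$ and $u_0=1-c-b$.

- The *spread* block $\mathrm{Sp}(w;c,b)$ is one segment of weight $w$, with $u_i=c/m$ for all $i\in T$.
- The *concentrated* block $\mathrm{Co}(w;c,b)$ consists of $m$ segments of weight $w/m$. The $i$th has $u_i=c$.

For $j\in\{0,p\}$, their contributions are as follows.

| Block | $\lambda(T)$ | $F(T,T)$ | $\lambda_j$ | $F(T,j)$ | $\pi(j,S)$ |
|---|---|---|---|---|---|
| Sp | $wc$ | $wc^2\frac{m-1}{m-c}$ | $wu_j$ | $wu_j\frac{mc}{m-c}$ | $\frac{wu_j}{1-c}$ |
| Co | $wc$ | $0$ | $wu_j$ | $wu_j\frac{c}{1-c}$ | $\frac{wu_j}{1-c}$ |

These models are invariant under permutations of $T$. Hence $\pi_F(j,S)=\lambda_j+hF(T,j)$, with $h$ given by (4.6).

Each of the four instances below has a small parameter $\epsilon>0$ and satisfies $\alpha(T)=\alpha$. We let $m\to\infty$ first and $\epsilon\to0$ second. For fixed $\epsilon$, the total weight, $m\lambda_i$ for $i\in T$, and $\pi(j,S)$ are positive and independent of $m$. So once (a) or (b) is verified, Lemma 5.1 shows that $\pi'/\pi$ and $\pi_F/\pi$ have the same limit. The constant $B$ may depend on $\epsilon$.

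**Instance 1: the lower factor.** Let $b=(1-\alpha)/2$, and take $\mathrm{Sp}(1;\epsilon,0)$ and $\mathrm{Sp}(\epsilon^2;\alpha,b)$. Condition (a) holds and $h\to1$. The ratio for $j=p$ tends to $(1-\alpha)(1+\alpha)=1-\alpha^2$.

**Instance 2: the upper factor for arbitrary rules.** With the same $b$, take $\mathrm{Sp}(1;\alpha,0)$ and $\mathrm{Sp}(\epsilon;\alpha/2,b)$. Condition (a) holds and $h\to1/(1-\alpha)$. The ratio for $j=p$ tends to

$$\Big(1-\frac\alpha2\Big)\Big(1+\frac{\alpha}{2(1-\alpha)}\Big)=1+\frac{\alpha^2}{4(1-\alpha)}.$$

This proves (i).

**Instance 3: the no-purchase alternative.** Take

$$\mathrm{Sp}(1;\alpha,1-\alpha-\epsilon^2),\qquad\mathrm{Co}(\epsilon;\alpha,0),\qquad\mathrm{Sp}(\epsilon^2;0,0).$$

Then $h\to1/(1-\alpha)$, and

$$\lambda_0=\epsilon(1-\alpha)+O(\epsilon^2),\qquad F(T,0)=\epsilon\alpha+O(\epsilon^2),\qquad\pi(0,S)=\epsilon+O(\epsilon^2).$$

The ratio for $j=0$ tends to $1-\alpha+\alpha/(1-\alpha)=1+\alpha^2/(1-\alpha)$.

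To verify (b), fix $i\in T$. Merge the $i$th concentrated segment and the last block into one segment of weight $\epsilon/m+\epsilon^2$, with $u_i=\alpha/(1+\epsilon m)$ and $u_0=1-u_i$. Both before and after the merger, these customers buy $i$ with total weight $\epsilon\alpha/m$ whenever it is offered, and they buy nothing else. All choice probabilities are therefore unchanged. The new model has $\alpha(\{i\})\le1/(\epsilon m)$.

**Instance 4: products.** Fix $0<c<\min\{\alpha,1/2\}$. Let $\sigma=1/(2(1-c))<1$ and $L=1/(1-\sigma)$. For $\epsilon$ with $L\epsilon\le\alpha$ and $L\epsilon^2\le1/8$, take

$$\mathrm{Sp}(1;\alpha,0),\qquad\mathrm{Co}(\epsilon;c,1/2),\qquad\mathrm{Co}(1;L\epsilon,0),\qquad\mathrm{Sp}(1;0,L\epsilon^2).$$

Again $h\to1/(1-\alpha)$. Also,

$$\lambda_p=\epsilon/2+L\epsilon^2,\qquad F(T,p)=\epsilon c\sigma,\qquad\pi(p,S)=\epsilon\sigma+L\epsilon^2.$$

The ratio for $j=p$ tends to $1-c+c/(1-\alpha)=1+c\beta$. This approaches $U(\alpha)$ as $c\uparrow\min\{\alpha,1/2\}$.

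It remains to verify (b). Fix $i\in T$, and consider any group of segments supported on $\{0,i,p\}$. Let $f_{ip},f_{pi},f_{i0},f_{p0}$ be its contributions to $F$. The weight of its customers who buy $i$ is $f_{ip}+f_{i0}$ when both $i$ and $p$ are offered. It is $f_{ip}+f_{i0}+f_{pi}$ when $i$ is offered and $p$ is not. The analogous statements hold for $p$. Thus the four flows and the total weight determine the group's contribution to every choice probability.

Take the group formed by the last block and the $i$th segments of the two concentrated blocks. Its total weight is $W\ge1$, and

$$f_{ip}=\frac{\epsilon c\sigma}{m},\qquad f_{pi}=\frac{\epsilon c}{m},\qquad\frac{L\epsilon}{m}\le f_{i0}\le\frac{(L+1)\epsilon}{m},\qquad L\epsilon^2\le f_{p0}\le L\epsilon^2+\frac\epsilon m.$$

We replace this group by three segments. The first has $u_i=x$, $u_p=y$, $u_0=1-x-y$ and weight $w$, where

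$$x=\frac1{\epsilon m},\qquad y=1-\sigma(1-x),\qquad w=\frac{\epsilon^2c\sigma(1-x)}{y}.$$

For large $m$, we have $u_0=\sigma(1-x)-x>0$. This segment reproduces the two flows between $i$ and $p$, since

$$\frac{wxy}{1-x}=f_{ip},\qquad\frac{wxy}{1-y}=f_{pi}.$$

Because $y\ge1/L$, we have $w\le L\epsilon^2$. The segment's flow from $i$ to $0$ is thus at most $wx\le L\epsilon/m$, and its flow from $p$ to $0$ is at most $L\epsilon^2$. The flows to $0$ that remain to be supplied, $g_i$ and $g_p$, therefore satisfy

$$0\le g_i\le(L+1)\epsilon/m,\qquad0\le g_p\le1/8+\epsilon/m.$$

Let $w'=(W-w)/2>1/4$. Add two segments of weight $w'$: one supported on $\{0,i\}$ with $u_i=g_i/w'$, and one supported on $\{0,p\}$ with $u_p=g_p/w'$. For large $m$, both have $u_0>0$. Their flows to $0$ are exactly $g_i$ and $g_p$.

The three new segments have the same total weight and the same four flows as the group they replace. Hence all choice probabilities are unchanged. In the new model,

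$$\alpha(\{i\})\le\frac1m\max\{\alpha,\ 1/\epsilon,\ 4(L+1)\epsilon\}.$$

This verifies (b) and completes the proof of (ii). ∎

## 6. Assortment Optimization

Let $r_j\ge0$ be the revenue of product $j$. Write $R(S)=\sum_{j\in S}r_j\pi(j,S)$, and define $R_G$ in the same way from $\pi_G$. The Metropolis chain is an ordinary Markov chain choice model, so the exact algorithm of BGG and the constrained algorithms of Désir et al. (2020) apply to it. Combining Theorem 3.1 with the argument of Theorem 5.2 of BGG gives the following guarantee.

**THEOREM 6.1.** *Let $S^*$ maximize $R$ over any family of feasible assortments. Suppose that a feasible $S$ attains at least a fraction $\xi$ of the maximum of $R_H$ over this family. Then*

$$R(S)\ge\xi\,\frac{1-\alpha(\bar S^*)^2}{U(\alpha(\bar S))}\,R(S^*).$$

*Proof.* By Theorem 3.1,

$$U(\alpha(\bar S))\,R(S)\ge R_H(S)\ge\xi R_H(S^*)\ge\xi\big(1-\alpha(\bar S^*)^2\big)R(S^*).\qquad∎$$

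Suppose $\xi=1$ and that $\alpha(\bar S)$ and $\alpha(\bar S^*)$ are at most $\alpha$. The guaranteed fraction of the optimum then depends only on $\alpha$. If $\alpha\le1/2$, the relative loss is at most $3\alpha^2$. For $\alpha>1/2$, the original chain has no guarantee that depends only on $\alpha$.

**THEOREM 6.2.** *Let $\alpha\in(1/2,1)$ and $n\ge2$. There are revenues and a finite MMNL model, with $u_0=1-\alpha$ in every segment, for which every maximizer $S$ of $R_F$ satisfies*

$$R(S)\le\frac3{1-\alpha}\Big(\frac{1-\alpha}{\alpha}\Big)^{n-1}\max_{S'\subseteq\mathcal N}R(S').$$

*Proof.* Take the ladder model (4.4) with $m=n-1$. Let $P$ be the probability that the BGG chain, started at $1$, follows the path $1,2,\dots,n$. By (4.5),

$$P=\prod_{k=1}^m\frac{F_{k,k+1}}{\lambda_k}=\frac{\lambda_n}{\lambda_1}\,\beta^m(1+O(\delta)).$$

Set $r_1=1$ and $r_n=2/P$, and set all other revenues to zero.

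We claim that any $S$ containing $1$ has $R_F(S)<R_F(\{n\})$. Follow the chain until it first enters $S_+\cup\{n\}$. If it enters at $n$, then $\{n\}$ earns the largest possible revenue. If it enters at $1$, then $S$ earns $1$, while $\{n\}$ earns at least $Pr_n=2$ in expectation. In all other cases $S$ earns zero. The second case has probability at least $\lambda_1>0$, which proves the claim.

Hence every maximizer $S$ of $R_F$ omits product $1$, and

$$R(S)\le\frac{r_n\lambda_n}{1-\alpha}=\frac{2\lambda_1\beta^{-m}}{1-\alpha}(1+O(\delta)).$$

Since $R(\mathcal N)\ge\lambda_1$, the result follows for small $\delta$. ∎

## 7. Concluding Remarks

We have determined how accurately a first-order accurate Markov chain can approximate a mixture of logit models, as a function of the share of the missing products. The chain that fits the $n+1$ observed assortments exactly is not the best one, and its error can grow exponentially with the number of products. Replacing opposite flows by their minimum gives the best guarantee obtainable from choice probabilities.

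These are worst-case results for exactly known probabilities. They do not say that the Metropolis chain is more accurate on every instance. Its behavior with noisy sales data is a natural subject for further study.

## Appendix A: Proofs of Lemmas 3.1, 3.2 and 4.1

*Proof of Lemma 3.1.* We have

$$\lambda_j+M(T,j)=\mathbb E[u_j(1+a)]=\mathbb E\Big[\frac{u_j}{1-a}(1-a^2)\Big]=(1-\mu_2)\pi(j,S).$$

Since $j\notin T$, (2.3) gives $M(T,j)\le H(T,j)\le F(T,j)$. Finally, $u_i\le a$ for $i\in T$, so

$$F(T,j)\le\mathbb E\Big[\frac{u_ja}{1-a}\Big].$$

The right side equals both $\pi(j,S)-\lambda_j$ and $\mu_1\pi(j,S)$. ∎

*Proof of Lemma 3.2.* For $i\in T$, symmetry and (2.3) give

$$G(T,i)=G(i,T)=\lambda_i-G(i,S_+)\le\lambda_i-M(i,S_+)=\mathbb E[u_ia]\le\kappa\lambda_i.$$

Apply (2.4) at a state $i$ with $h_i=h_{\max}$. This yields $h_{\max}\le1+\kappa h_{\max}$. ∎

*Proof of Lemma 4.1.* Let $z_l=u_l/(1-u_l)$. Fix $k<m$, and set

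$$A=\{1,\dots,k\},\qquad s=u(A),\qquad Y=\sum_{l\in A}h_lz_l.$$

By the ordering of the $h_l$, we have $Y\ge h_ks$. For $l\in A$,

$$\lambda_l-F(l,A)=\mathbb E[z_l(1-u_l)-z_l(s-u_l)]=\mathbb E[z_l(1-s)].$$

For $l\in T\setminus A$, we have $F(l,A)=\mathbb E[z_ls]$. Summing (2.4) over $i\in A$ therefore gives

$$\mathbb E[Y(1-s)]=\mathbb E\Big[s\Big(1+\sum_{l=k+1}^mh_lz_l\Big)\Big].\tag{A.1}$$

(i) We have $z_l\le u_l/(1-\alpha)$ for $l\in T$, and $u(T\setminus A)\le\alpha-s$. Hence

$$1+\sum_{l=k+1}^mh_lz_l\le1+h_{k+1}\frac{\alpha-s}{1-\alpha}=(1-s)(1+\beta h_{k+1})-s(h_{k+1}-1).$$

Since $h_{k+1}\ge1$, (A.1) implies

$$h_k\,\mathbb E[s(1-s)]\le(1+\beta h_{k+1})\,\mathbb E[s(1-s)].$$

The expectation is at least $(1-\alpha)\lambda(A)>0$, which proves (i).

(ii) Take $k=m-1$, and write $b=u_m$ and $h=h_m$. Equation (A.1) and equation (2.4) at state $m$ read

$$\mathbb E\Big[Y(1-s)-s-\frac{hsb}{1-b}\Big]=0,\qquad\mathbb E[b(h-1-Y)]=0.$$

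Let $\nu=1-1/h\in[0,1)$, and define the random affine function

$$\Phi(y)=y(1-s)-s-\frac{hsb}{1-b}+\nu b(h-1-y).$$

Then $\mathbb E[\Phi(Y)]=0$. The slope of $\Phi$ is $1-s-\nu b\ge1-\alpha>0$.

Let $t=s/(1-\alpha)$. Since $s+b\le\alpha$,

$$t(1-s)-s=t(\alpha-s)\ge tb,\qquad\frac s{1-b}\le\frac s{1-\alpha+s}=\frac t{1+t}.$$

It follows that

$$\Phi(t)\ge b\Big(t-\frac{ht}{1+t}+\nu(h-1-t)\Big)=b(1+t-h)\Big(\frac t{1+t}-\nu\Big)=\frac{b(1+t-h)^2}{h(1+t)}\ge0.$$

Suppose that $h_{m-1}>1/(1-\alpha)$. Then $Y\ge h_{m-1}s\ge t$, and $Y>t$ on the event $\{s>0\}$, which has positive probability. Hence $\mathbb E[\Phi(Y)]>0$, a contradiction. Therefore $h_{m-1}\le1/(1-\alpha)=1+\beta$. ∎

## Appendix B: Proof of Lemma 5.1

*Proof of Lemma 5.1.* Let $\rho'$ be the transition matrix produced by the rule, after deleting self-loops. Applying (5.1) to the full assortment shows that the arrival distribution of this chain is $\lambda$. Therefore, for $i\in T$ and $j\ne i$,

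$$\pi'(j,\mathcal N\setminus\{i\})=\lambda_j+\lambda_i\rho'_{ij},\qquad\pi(j,\mathcal N\setminus\{i\})=\lambda_j+F_{ij}.$$

Now apply (5.1) to $\mathcal N\setminus\{i\}$. In case (a), we apply it in the given model. In case (b), we apply it in the equivalent model chosen for $i$, to which the rule assigns the same chain. In either case, there is $t_i\in(0,B/m]$ such that

$$\sum_{j\ne i}\Big|\rho'_{ij}-\frac{F_{ij}}{\lambda_i}\Big|\le\frac{\omega(t_i)}{\lambda_i}\le B^2\sup_{0<t\le B/m}\frac{\omega(t)}t=:\eta_m.$$

Since $\omega(t)=o(t)$, we have $\eta_m\to0$.

Start this chain and the BGG chain at the same random state. Couple them so that, at each transition from a common state of $T$, they separate with probability at most $\eta_m$. By (4.2), the expected number of transitions of the BGG chain before absorption is at most $\lambda(T)/(1-\alpha)\le\alpha/(1-\alpha)$. The two chains select the same alternative unless they separate. Hence

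$$|\pi'(j,S)-\pi_F(j,S)|\le\frac{\alpha}{1-\alpha}\,\eta_m\longrightarrow0.\qquad∎$$
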